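# Convergence and nonconvergence of the generalized inverse in the Fedorov procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality of a singular L-optimal design is certified by a suitable generalized inverse of its information matrix. It is shown that on a finite design space the Fedorov procedure always finds one, in the sense that its sensitivity functions converge to the sensitivity function of such an inverse. On an interval this can fail. In a two-parameter trigonometric model, for each step constant $\gamma>1$ and almost every initial information matrix, the upper limit of the maximal sensitivity is exactly $1+1/\{4\gamma(\gamma-1)\}$ times the optimal value.

*Key words and phrases.* L-optimal design, singular information matrix, generalized inverse, iterative procedure, equivalence theorem.

## 1. Introduction

Tsay (1977) proved that the procedure of Fedorov (1972) drives a linear criterion to its minimum, whether or not the optimal design is singular. Atwood (1980) obtained convergence of the criterion for a wider class of criteria and procedures, and deduced an equivalence theorem.

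For a singular design, the usual equivalence theorem involves a generalized inverse of the information matrix, and not every generalized inverse will serve; see Silvey (1978) and Pukelsheim (1980). In the example that closes Tsay's paper the sensitivity functions converge as well, and their limit proves the limiting design optimal. We ask whether this is a general fact. Does the procedure find the generalized inverse along with the design? The answer is yes on every finite design space, without any uniqueness or nondegeneracy assumption, and no in a simple model on an interval.

Tsay's argument gives a favorable subsequence, but I know of no earlier result on the whole sequence. The nearest analogue concerns the dual estimates of the affine scaling method in linear programming, whose convergence depends on the step length (Hall and Vanderbei (1993), Tsuchiya and Muramatsu (1995)). Intermittent jumps like those in our example were studied by Halbey et al. (2026) for the Frank–Wolfe method applied to a quadratic on a ball. Pokutta (2026, Theorem A.4) showed that the eventually slow orbits of that problem have area zero. There the gradient is continuous, so the present question does not arise.

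Consider observations with mean $\theta'f(x)$ and constant variance, where the $k$ components of $f$ are continuous and linearly independent on a compact set $X$. For a design $\xi$, that is, a probability measure on $X$, put $M(\xi)=\int ff'\,d\xi$. Every nonzero linear criterion has the form $L(D)=\operatorname{tr}K'DK$ with $K$ of full column rank. Let $L^*>0$ be the minimum of $L(M^{-1}(\xi))$, where the value at a singular $M$ is the limit of the values at $M+\varepsilon I$. Euclidean norms of vectors and matrices are denoted by $|\cdot|$.

Call a matrix $H$ a *certificate* if

$$\operatorname{tr}K'H=L^*,\qquad |f(x)'H|^2\le L^*\quad\text{for all }x\in X. \tag{1.1}$$

The equivalence theorem asks for a generalized inverse $G$ of an optimal information matrix $M^*$ such that $GK$ satisfies (1.1). Every certificate is of this form, for every optimal design $\xi^*$. Indeed, let $Z=M^{*+}K$, where $+$ denotes the Moore–Penrose inverse. Then $M^*Z=K$ and

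$$\operatorname{tr}(H-Z)'M^*(H-Z)=\int|f'H|^2\,d\xi^*-L^*\le0 .$$

Hence $M^*(H-Z)=0$, and $G=M^{*+}+(H-Z)K^+$ is a generalized inverse with $GK=H$.

Section 2 proves the convergence theorem, and Section 3 gives the counterexample. The letter $C$ denotes constants whose values may change.

## 2. Results

Starting from a nonsingular design $\xi_0$, write

$$H_n=M^{-1}(\xi_n)K,\qquad L_n=\operatorname{tr}K'H_n,\qquad \phi(x,\xi_n)=|f(x)'H_n|^2 .$$

Let $\bar\phi_n$ be the maximum of the sensitivity function $\phi(\cdot,\xi_n)$, attained at $x_n$, and let $d_n=f(x_n)'M^{-1}(\xi_n)f(x_n)$. The next design is $\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\xi(x_n)$, where $\xi(x)$ is the unit mass at $x$. We allow either of the rules

$$\alpha_n=\frac{\bar\phi_n-L_n}{\gamma\bar\phi_n(d_n-1)},\qquad\gamma\ge1, \tag{2.1}$$

$$\alpha_n=\frac{\bar\phi_n-L_n}{\gamma L_n(d_n-1)},\qquad\gamma>1, \tag{2.2}$$

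with $\alpha_n=0$ when $\bar\phi_n=L_n$. The first is Fedorov's rule as extended by Tsay. The second is the longer step proposed in Tsay's Remark.

**Theorem 1.** *Let $\{\xi_n\}$ be generated by (2.1) or (2.2). Suppose that $X$ is finite or, more generally, that the $x_n$ take finitely many values. Then $H_n$ converges to a certificate. In particular, $\phi(\cdot,\xi_n)$ converges uniformly and $\bar\phi_n\to L^*$.*

Three lemmas are needed. The first is a variant of Tsay's argument and holds for every compact $X$.

**Lemma 1.** *Under either rule, $L_n$ decreases to $L^*$, $\liminf\bar\phi_n=L^*$, and a subsequence of $\{H_n\}$ converges to a certificate.*

*Proof.* Put $r_n=\bar\phi_n/L_n$. Then $1\le r_n\le d_n$, by $\int\phi(x,\xi_n)\,d\xi_n=L_n$ and the Schwarz inequality. Thus $0\le\alpha_n<1$. The rank one inversion formula gives

$$L_n-L_{n+1}=\frac{\alpha_nL_n}{1-\alpha_n}\left\{\frac{r_n}{1+\alpha_n(d_n-1)}-1\right\}. \tag{2.3}$$

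The expression in braces is at least $(r_n-1)^2/(2r_n-1)$ under (2.1). It equals $(\gamma-1)(r_n-1)/(\gamma+r_n-1)$ under (2.2). So $L_n$ is nonincreasing.

Suppose that $\liminf r_n>1$. Then (2.3) gives $\sum\alpha_n<\infty$. Since $M(\xi_n)\ge\prod_i(1-\alpha_i)\,M(\xi_0)$, the $d_n$ are bounded. But then $\liminf\alpha_n>0$, a contradiction.

Hence $\liminf r_n=1$. The inequality $L_n-L^*\le\bar\phi_n-L_n$ (Tsay (1977), Lemma 2) now gives $L_n\to L^*$. Along a subsequence with $\bar\phi_n\to L^*$ the $H_n$ are bounded, because $\max_x|f(x)'H|$ is a norm. Any limit point of this subsequence satisfies (1.1). ∎

Now assume the hypothesis of Theorem 1. Replace $\xi_0$ by a finitely supported design with the same information matrix. Then all the designs are carried by one set $X_0$ of $N$ points. Scale $K$ so that $L^*=1$, let $Y^*$ be the certificate from Lemma 1, and put $Y_n=H_n/L_n$. It suffices to show that $Y_n$ converges.

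We use the unnormalized weights $w_n(x)=\xi_n(\{x\})/\prod_{i<n}(1-\alpha_i)$. Step $n$ adds some $\Delta_n\ge0$ to the weight of $x_n$ and leaves the other weights unchanged. Define the positive definite form

$$Q_n(Y)=\sum_x w_n(x)|f(x)'Y|^2 .$$

Let $V$ range over the finitely many subspaces spanned by subsets of $f(X_0)$, and put

$$\mathcal N_V=\{Y:\operatorname{tr}K'Y=0,\ v'Y=0\text{ for all }v\in V\}.$$

Let $Y_n^V$ minimize $Q_n$ on $Y^*+\mathcal N_V$. In particular $Y_n^{\{0\}}=Y_n$ and $Q_n(Y_n)=\sum_xw_n(x)/L_n$. Finally, put

$$\delta_n(V)=\max_{v\in V,\,|v|\le1}|v'(Y_n-Y^*)|,\qquad W_n(V)=\sum_{f(x)\notin V}w_n(x),$$

$$E_n(V)=\sum_{f(x)\notin V}w_n(x)\{1-|f(x)'Y_n^V|^2\}.$$

The terms of $Q_n$ with $f(x)\in V$ are constant on $Y^*+\mathcal N_V$. Therefore $Y_n^V$ maximizes the sum defining $E_n(V)$ over that set, and it depends only on the weights outside $V$.

**Lemma 2.** *The $Y_n^V$ are bounded, and $|Y_n-Y_n^V|\le C\delta_n(V)$.*

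*Proof.* Let $\Pi$ be the $Q_n$-orthogonal projection on $\mathcal N_V$. Computing $\Pi Y$ is a diagonally weighted least squares problem with a fixed regressor matrix. By Cramer's rule and the Cauchy–Binet formula, its solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle (1990); see also Stewart (1989)). These solutions do not depend on the weights, so $\Pi$ is bounded uniformly in $n$.

We have $Y_n^V=(I-\Pi)Y^*$ and $\Pi Y_n=0$. Hence $Y_n^V$ is bounded and

$$|Y_n-Y_n^V|=|(I-\Pi)(Y_n-Y^*)|\le C\operatorname{dist}(Y_n-Y^*,\mathcal N_V)\le C\delta_n(V).$$

The last step compares two seminorms having the same kernel on $\{Y:\operatorname{tr}K'Y=0\}$. ∎

**Lemma 3.** *For $V\subset U$,*

$$Q_n(Y_n^V-Y^*)\le E_n(V),\qquad E_n(U)\le E_n(V). \tag{2.4}$$

*Moreover,*

$$E_{n+1}(V)-E_n(V)\le\{W_{n+1}(V)-W_n(V)\}\{1-L_n^{-1}+C\delta_n(V)+C\delta_{n+1}(V)\}. \tag{2.5}$$

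*Proof.* By orthogonality, $Q_n(Y_n^V-Y^*)=Q_n(Y^*)-Q_n(Y_n^V)$. The terms with $f(x)\in V$ cancel, and $|f(x)'Y^*|\le1$. This gives the first inequality. For the second, substitute $Y_n^U$ for $Y_n^V$ in $E_n(V)$, which cannot increase it. Then drop the nonnegative terms with $f(x)\in U\setminus V$.

Both sides of (2.5) vanish if $f(x_n)\in V$ or $\Delta_n=0$, so assume otherwise. For the associated bilinear forms, orthogonality gives $Q_n(Y_n^V)=Q_n(Y_n^V,Y_{n+1}^V)$ and $Q_{n+1}(Y_{n+1}^V)=Q_{n+1}(Y_n^V,Y_{n+1}^V)$. Thus

$$Q_{n+1}(Y_{n+1}^V)-Q_n(Y_n^V)=\Delta_n\,\pi(V),\qquad \pi(V)=\langle f(x_n)'Y_n^V,\ f(x_n)'Y_{n+1}^V\rangle .$$

It follows that $E_{n+1}(V)-E_n(V)=\Delta_n\{1-\pi(V)\}$. The displayed identity for the subspace $\{0\}$, together with $L_{n+1}\le L_n$, gives $\pi(\{0\})\ge L_n^{-1}$. By Lemma 2, $|\pi(V)-\pi(\{0\})|\le C\delta_n(V)+C\delta_{n+1}(V)$. ∎

*Proof of Theorem 1.* We treat the weights in order of size, as in the layered least squares of Vavasis and Ye (1996). The difficulty is that the order may change infinitely often.

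At time $n$, list $X_0$ by decreasing weight, breaking ties by a fixed order. Let $V_j(n)$ be the $j$-dimensional subspace spanned by the vectors $f(x)$ of an initial segment of this list. Suppose that $Y_n$ does not converge. We prove by induction that, for $j=0,\dots,k-1$,

$$\delta_n(V_j(n))\to0,\qquad E_n(V_j(n))/W_n(V_j(n))\to0. \tag{2.6}$$

For $j=0$ the first quantity is zero and the second lies between $0$ and $1-L_n^{-1}$.

Assume (2.6) for $j$, and write $V_n=V_j(n)$ and $U_n=V_{j+1}(n)$. Let $y_n$ be the first point of the list with $f(y_n)\notin V_n$. Then $V_n$ and $f(y_n)$ span $U_n$, and $w_n(y_n)\ge W_n(V_n)/N$. By (2.4),

$$|f(y_n)'(Y_n^{V_n}-Y^*)|^2\le NE_n(V_n)/W_n(V_n)\to0 .$$

There are only finitely many pairs $(V_n,y_n)$, so Lemma 2 gives

$$\delta_n(U_n)\to0. \tag{2.7}$$

Let $j+1<k$, and put $R_n=E_n(U_n)/W_n(U_n)$. By (2.5) and (2.7), there are numbers $\eta_m\to0$ such that

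$$R_n\le E_m(U_m)/W_n(U_n)+\eta_m\le R_m+\eta_m\qquad\text{whenever }U_m=U_{m+1}=\dots=U_n. \tag{2.8}$$

There are three cases.

(i) *$U_n$ changes infinitely often.* Let $U_{m+1}\ne U_m$, and let $I$ be an initial segment at time $m+1$ that spans $U_{m+1}$. The set $I$ is not an initial segment at time $m$. Only $x_m$ has moved in the list, and it has moved forward. So $x_m\in I$, and $I\setminus\{x_m\}$ is an initial segment at time $m$. Its span has dimension at least $j$ and therefore contains $V_m$.

Thus $f(x_m)\in U_{m+1}$ and $V_m\subset U_{m+1}$. Also $f(y_m)\notin U_{m+1}$, since otherwise $U_{m+1}=U_m$. Using Lemma 3, we obtain

$$E_{m+1}(U_{m+1})\le E_m(U_{m+1})\le E_m(V_m),\qquad W_{m+1}(U_{m+1})\ge w_m(y_m)\ge W_m(V_m)/N .$$

Hence $R_{m+1}\to0$ along the times of change. By (2.8), $R_n\to0$.

(ii) *$U_n=U$ for large $n$, and $W_n(U)\to\infty$.* The first inequality of (2.8) gives $\limsup R_n\le\eta_m$ for every large $m$. So $R_n\to0$.

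(iii) *$U_n=U$ for large $n$, and $W_n(U)$ is bounded.* The weights outside $U$ then increase to finite limits. The limiting form is at least $Q_0$ on $\mathcal N_U$, so $Y_n^U$ converges. By (2.7) and Lemma 2, $Y_n$ converges too. This case is therefore excluded.

This proves (2.6). For $j=k-1$, however, (2.7) says that $Y_n\to Y^*$. The contradiction proves the theorem. ∎

**Remark.** Lemmas 2 and 3 and the induction used neither the formula for $\alpha_n$ nor the maximizing property of $x_n$. The same proof therefore gives the following statement.

**Corollary.** *Let $\xi_0$ be nonsingular. Let the $x_n$ be arbitrary points of a finite subset of $X$, and let $0\le\alpha_n<1$. If $L_{n+1}\le L_n$ for all $n$ and $\liminf(\bar\phi_n-L_n)=0$, then $H_n$ converges to a certificate.*

## 3. Example

Take the model $\theta_1\cos x+\theta_2\sin x$ on $X=[-\pi/2,\pi/2]$, with $L(D)=D_{11}$. The optimal design is $\xi(0)$, with $L^*=1$, and the only certificate is $(1,0)'$. The nonsingular information matrices are the positive definite matrices of trace one. "Almost every" refers to Lebesgue measure on this two-dimensional set.

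**Theorem 2.** *In this model let $\{\xi_n\}$ be generated by (2.1) with $\gamma>1$. For every nonsingular $\xi_0$, $\liminf\bar\phi_n=1$ and*

$$\limsup_{n\to\infty}\bar\phi_n\le1+\frac1{4\gamma(\gamma-1)} .$$

*For almost every $M(\xi_0)$ equality holds, so that neither $\bar\phi_n$ nor $H_n$ converges.*

We first put the iteration in explicit form. Set

$$a=1/\gamma,\qquad \lambda=1/(1-a),\qquad t_*=\frac{a}{2(1-a)^{1/2}},$$

so that $t_*^2=1/\{4\gamma(\gamma-1)\}$. Parametrize the nonsingular information matrices by $(t,u)\in\mathbb R\times(0,1)$, with $M_{22}=u/(1+t^2)$ and $M_{12}=-tM_{22}$. Then

$$L=\frac1{1-u},\qquad H=L\,(1,t)',\qquad \bar\phi=L^2(1+t^2),\qquad d-1=\frac{t^2+u^2}{u(1-u)},$$

and the selected point is $\arctan t$. Put $\beta=\alpha/\{u(1-\alpha)\}$. Substitution shows that one step is the map $F(t,u)=(T,U)$ given by

$$T=t\,\frac{1-\beta}{1+\beta t^2},\qquad U=u\,\frac{1+\beta^2t^2}{(1+\beta u)(1+\beta t^2)}, \tag{3.1}$$

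$$\beta=\frac{a(1-u)(t^2+u)}{(1+t^2)(t^2+u^2)-au(1-u)(t^2+u)} . \tag{3.2}$$

In particular,

$$\frac{a(1-u)}{1+t^2}\le\beta\le\frac{a(t^2+u)}{(1-au)t^2+(1-a)u^2}. \tag{3.3}$$

By (2.3) we have $U<u$, and by Lemma 1 $u_n\to0$. So the task is to compare $\limsup|t_n|$ with $t_*$.

As $u\to0$, formulas (3.1) and (3.2) take three limiting forms.

**(A)** Near a point $(t,0)$ with $t\ne0$, the functions $T$ and $U/u>0$ are analytic in $(t,u)$. At $u=0$,

$$T=\Gamma(t)=t\,\frac{1-a+t^2}{1+(1+a)t^2}.$$

Here $\Gamma'>0$. The inverse $g=\Gamma^{-1}$ is odd and analytic, with $g(t)>(1+a)t$ for $t>0$ and $g(t)=\lambda t+O(t^3)$ near $0$.

**(B)** With $s=t/u$, the functions $T$ and $U/u>0$ are analytic in $(s,u)$ near any point $(s,0)$. At $u=0$,

$$T=J(s)=-\frac{as}{1-a+s^2}.$$

The critical values of $J$ are $\pm t_*$.

**(C)** With $v=u/t$, and with $\varrho=|t|+|v|$ small, we have $\beta t=a(t+v)+O(\varrho^3)$. Hence

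$$T=(1-a)t-av+O(\varrho^3),\qquad U=tv\{1+O(\varrho^2)\},$$

where the remainders are convergent power series in $(t,v)$. Without the remainders, $u$ is unchanged and $z=t/\sqrt u$ is moved by the generalized Boole transformation

$$B(z)=(1-a)z-a/z .$$

These forms suggest the mechanism. The variable $z$ wanders under $B$ until it comes very near $0$. Then (B) throws $t$ out to a distance of order one, and (A) brings it back. To prove that the throws come arbitrarily close to $t_*$, fix $0<b<t_*$. We construct a measure that $F$ cannot increase on the strip $|t|\le b$ near $u=0$. This takes three lemmas.

Put $\Lambda(t)=a(t^{-2}-t_*^{-2})^{1/2}$ and $p(t)=t^2g'(t)/g(t)^2$.

**Lemma 4.** *There are $\varepsilon,c>0$ and a bounded, even, nonnegative Lipschitz function $\psi$ with $\psi(0)=1$ such that*

$$\psi(t)=-t^2\Lambda'(t)+\varepsilon t^{3/2}+p(t)\psi(g(t))\qquad(0<t\le b), \tag{3.4}$$

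$$\limsup_{t\downarrow0}\int_t^{\lambda t}\{\psi(y)-1\}\,y^{-2}\,dy\le-c. \tag{3.5}$$

*Moreover $\psi\ge a$ on $[-b,b]$ and, as $t\to0$,*

$$\psi(t)=a+(1-a)\psi(\lambda t)+\varepsilon|t|^{3/2}+O(t^2). \tag{3.6}$$

*Proof.* Choose $\varepsilon>0$ so that $c=\Lambda(b)-\varepsilon(1+2\sqrt b)>0$. Extend $h(t)=-\Lambda'(t)+\varepsilon t^{-1/2}$ from $(0,b]$ to a nonnegative $C^1$ function on $(0,\infty)$ that vanishes for large $t$ and has $\int_b^\infty h\le\varepsilon$. With $g^j$ denoting the $j$th iterate, define

$$\psi(t)=t^2\sum_{j\ge0}h(g^j(t))\,(g^j)'(t)\qquad(t>0).$$

The sum is locally finite and vanishes for large $t$. It satisfies $\psi=t^2h+p\cdot(\psi\circ g)$, which is (3.4). Also $\psi(t)\ge-t^2\Lambda'(t)=a(1-t^2/t_*^2)^{-1/2}\ge a$ on $(0,b]$.

Near $0$ we have $p=1-a+O(t^2)$, $p'=O(t)$, $pg'=1+O(t^2)$ and $(t^2h)'=O(t^{1/2})$. Iterate (3.4) until $g^j(t)$ leaves a neighborhood of $0$ on which $p\le1-a/2$. This shows that $\psi$ is bounded. Differentiating (3.4) then gives

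$$|\psi'(t)|\le Ct^{1/2}+(1+Ct^2)\,|\psi'(g(t))| .$$

The iterates of $g$ grow geometrically, so iterating this inequality shows that $\psi'$ is bounded. Thus $\psi$ extends to an even Lipschitz function, and (3.4) yields (3.6) and $\psi(0)=1$.

Finally, for $t\le b$,

$$\int_t^{g(t)}\psi(y)\,y^{-2}\,dy=\int_t^\infty h\le\Lambda(t)-c\le a/t-c .$$

Replacing $g(t)$ by $\lambda t$ changes the left side by $O(t)$, and $\int_t^{\lambda t}y^{-2}dy=a/t$. This proves (3.5). ∎

Let $\mathbb S$ be the circle $\mathbb R\cup\{\infty\}$, and let $\nu$ be the standard Cauchy law. The map $B$ covers $\mathbb S$ twice. It transports densities with respect to $\nu$ by the operator

$$Pe(Z)=\sum_{B(z)=Z}q(z)e(z),\qquad q(z)=\frac{1+B(z)^2}{(1+z^2)B'(z)}=\frac{(1-a)^2z^2+a^2}{(1-a)z^2+a}.$$

For $\zeta$ in the upper half plane, $B$ carries the Cauchy law with density $\operatorname{Im}\zeta/(\pi|z-\zeta|^2)$ to the Cauchy law with parameter $B(\zeta)$; see Letac (1977). Since $B(i)=i$, we have $P1=1$, and $P$ is a contraction of $C(\mathbb S)$. By Schwarz's lemma, $B^m(\zeta)\to i$. The $\nu$-densities of these laws are the Poisson kernels, whose span is dense in $C(\mathbb S)$. Consequently

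$$\Big\|P^me-\int e\,d\nu\Big\|_\infty\to0,\quad\text{uniformly for $e$ in compact subsets of }C(\mathbb S). \tag{3.7}$$

Define

$$\kappa_u(z)=\frac{\psi(z\sqrt u)-1}{\sqrt u},\qquad e_u(Z)=P\kappa_u(Z)-(1-a)\kappa_u(\lambda Z).$$

**Lemma 5.** *There is a relatively compact family $\{\omega_u\}$ of even functions in $C(\mathbb S)$ such that $\|\omega_u-\omega_U\|_\infty\to0$ as $u/U\to1$ and, for all small $u$,*

$$e_u+P\omega_u\le\omega_u-c/\pi. \tag{3.8}$$

*Proof.* The $\kappa_u$ vanish at $0$ and have a common Lipschitz constant. They are therefore relatively compact under locally uniform convergence.

For large $|Z|$, one preimage under $B$ is $\lambda Z+O(1/|Z|)$, where $q=1-a+O(Z^{-2})$, and the other is $O(1/|Z|)$. Hence $e_u(Z)=O(1/|Z|)$ uniformly in $u$, and $\{e_u\}$ is relatively compact in $C(\mathbb S)$. Since $\kappa_u(z)=\kappa_U(rz)/r$ with $r=(u/U)^{1/2}$, the same bounds give $\|e_u-e_U\|_\infty\to0$ as $u/U\to1$.

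The operator $P$ preserves $\nu$-integrals, so

$$\int e_u\,d\nu=\frac2\pi\int_0^\infty\kappa_u(z)\left\{\frac1{1+z^2}-\frac1{\lambda^2+z^2}\right\}dz .$$

Let $u\to0$ along a sequence for which $\kappa_u\to\kappa$. Dominated convergence applies to the last integral, and (3.6) gives $\kappa(\lambda z)=\lambda\kappa(z)$. Hence

$$\int_0^{\lambda^j}\kappa(z)\left\{\frac1{1+z^2}-\frac1{\lambda^2+z^2}\right\}dz=\int_{\lambda^{j-1}}^{\lambda^j}\frac{\kappa(z)}{1+z^2}\,dz\ \longrightarrow\ \int_1^\lambda\frac{\kappa(z)}{z^2}\,dz$$

as $j\to\infty$. This limit is at most $-c$ by (3.5). Thus $\limsup_{u\to0}\int e_u\,d\nu\le-2c/\pi$.

By (3.7) there is an $m$ such that $P^me_u\le-c/\pi$ for all small $u$. Take $\omega_u=\sum_{j<m}P^je_u$. ∎

For $0<\tau<1$ let $A=\{(t,u):|t|\le b,\ 0<u\le\tau\}$, and define

$$\chi(t,u)=\psi(t)+\sqrt u\,\omega_u(t/\sqrt u),\qquad d\mu_0=\frac{dt\,du}{u(t^2+u)},\qquad d\mu=u^\tau\chi\,d\mu_0 .$$

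For small $\tau$ we have $a/2\le\chi\le C$ on $A$. By (3.1) and (3.3), for $|t|\le b$,

$$0<\log\frac uU\le\beta(t^2+u)\le C\,\frac{(t^2+u)^2}{t^2+u^2}\le C . \tag{3.9}$$

The Jacobian of $F$ is a rational function, and by (A) it is not identically zero. It therefore vanishes only on a null set, and inverse images of null sets under $F$ are null.

**Lemma 6.** *If $\tau$ is small enough, then $\mu(A\cap F^{-1}E)\le\mu(E)$ for every Borel set $E\subset A$.*

*Proof.* Let $R(t,u)$ be the reciprocal of the absolute Jacobian of $F$ relative to $\mu_0$. By change of variables, it suffices to prove that

$$\sum R(t,u)\,(u/U)^\tau\chi(t,u)\le\chi(T,U)\qquad\text{for all }(T,U)\in A, \tag{3.10}$$

where the sum is over the noncritical preimages of $(T,U)$ in $A$.

Suppose that (3.10) fails along a sequence of triples $(T,U,\tau)$ with $\tau\to0$. By symmetry and compactness we may assume that $T\to T_0\in[0,b]$. By (3.9), $(u/U)^\tau\to1$ for all the preimages.

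Any sequence of preimages has a subsequence of one of three kinds:

- $t\to t_0\ne0$, in which case $\Gamma(t_0)=T_0$ by (A);
- $s\to s_0$ with $s_0$ finite, in which case $J(s_0)=T_0$ by (B);
- $(t,v)\to(0,0)$, in which case $T_0=0$ by (C).

In the first two cases the map is locally invertible at the limit point, in the coordinates $(t,u)$ or $(s,u)$. Indeed, its Jacobian matrix there is triangular, $\Gamma'>0$, and $J'(s_0)\ne0$ because $T_0<t_*$. So there is at most one preimage near each such limit point. Since

$$d\mu_0=\frac{dt\;d\log u}{t^2+u}=\frac{ds\;d\log u}{1+us^2},$$

these preimages satisfy, respectively,

$$\frac{R}{T^2+U}\to\frac1{t_0^2\,\Gamma'(t_0)},\qquad\frac R{T^2+U}\to\frac1{|J'(s_0)|}. \tag{3.11}$$

*Case $T_0>0$.* The equation $J(s)=T_0$ has two roots, at distance $\Lambda(T_0)$ from each other, and $J'$ has opposite signs at them. The two values of $1/|J'|$ therefore add up to $-\Lambda'(T_0)$. By (3.11), $\psi(0)=1$ and (3.4), the upper limit of the left side of (3.10) is at most

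$$p(T_0)\psi(g(T_0))-T_0^2\Lambda'(T_0)=\psi(T_0)-\varepsilon T_0^{3/2}.$$

The right side tends to $\psi(T_0)$, a contradiction.

*Case $T_0=0$.* The only finite root of $J$ is $s_0=0$. By (3.11), a preimage near it contributes $O(T^2+U)$. All other preimages have $\varrho\to0$ and lie in one of the two quadrants where $tv>0$.

For a point of either quadrant, define $(\hat t,\hat v)$ in the same quadrant by $(1-a)\hat t-a\hat v=T$ and $\hat t\hat v=U$. On these quadrants $|(1-a)t+av|$ is comparable to $\varrho$. So (C) gives

$$(1-a)\hat t+a\hat v=\pm\{T^2+4a(1-a)U\}^{1/2}=(1-a)t+av+O(\varrho^3),$$

where the remainder has gradient $O(\varrho^2)$. In particular, $\varrho^2$ is comparable to $T^2+U$.

Thus the map $(t,v)\mapsto(\hat t,\hat v)$ differs from the identity by $O(\varrho^3)$ and has derivative $I+O(\varrho^2)$. It is injective on the convex part of each quadrant where $\varrho$ is small. So each quadrant contains at most one such preimage. Since $d\mu_0=dt\,dv/(tv|t+v|)$ and $\hat t\hat v=tv\{1+O(\varrho^2)\}$, the Jacobian of this map relative to $\mu_0$ is $1+O(\varrho^2)$.

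Put $Z=T/\sqrt U$ and $\hat z=\hat t/\sqrt U$. Then $\hat z$ is the root of $B(\hat z)=Z$ that has the sign of the quadrant. In the variables $(z,u)$ we have $d\mu_0=\pi u^{-3/2}\,d\nu(z)\,du$. Therefore

$$R\,(u/U)^\tau=q(\hat z)\{1+O(\varrho^2)\}.$$

The point $z=\pm(t/v)^{1/2}$ of $\mathbb S$ is a continuous function of the direction of $(t,v)$ in the closed quadrant. Hence its distance in $\mathbb S$ from $\hat z$ tends to zero. The Lipschitz property of $\psi$ and Lemma 5 now give

$$\chi(t,u)=1+\sqrt U\,(\kappa_U+\omega_U)(\hat z)+O(\varrho^3)+o(\sqrt U).$$

The main term tends to $1$ at both roots $\hat z$. If a quadrant contains no preimage, including its term only enlarges the sum. Hence the left side of (3.10) is at most

$$\begin{aligned}
&1+\sqrt U\,P(\kappa_U+\omega_U)(Z)+O(T^2)+o(\sqrt U)\\
&\quad=a+(1-a)\psi(\lambda T)+\sqrt U\,(e_U+P\omega_U)(Z)+O(T^2)+o(\sqrt U)\\
&\quad\le\chi(T,U)-\varepsilon|T|^{3/2}-(c/\pi)\sqrt U+O(T^2)+o(\sqrt U),
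\end{aligned}$$

by (3.6) and (3.8). This is eventually less than $\chi(T,U)$, again a contradiction. ∎

*Proof of Theorem 2.* The lower limit is given by Lemma 1. We next prove the upper bound.

If $\beta\ge1$ and $u$ is small, (3.3) gives $t^2=O(u)$ and

$$|T|\le\beta|t|\le\frac{a|t|}{1-au}+\frac{a}{2\{(1-a)(1-au)\}^{1/2}}=t_*+o(1).$$

If $\beta<1$, then $|T|\le(1-\beta)|t|$. So $\limsup|t_n|\le t_*$ whenever $\beta_n\ge1$ infinitely often. Otherwise $|t_n|$ is eventually nonincreasing, $\beta_n$ is bounded away from zero by (3.3), and $t_n\to0$. This proves the upper bound for every start.

For equality, fix $b<t_*$ and take $\tau$ as in Lemma 6. Let $S$ be the set of points whose whole forward orbit lies in $A$. We show that $S$ is null. Put

$$S_\delta=\{(t,u)\in S:\ u>\delta\ge U\}.$$

By (3.9), on $S_\delta$ we have $u\le C\delta$ and $0<\log(u/\delta)\le C(t^2+\delta)^2/(t^2+\delta^2)$. Hence

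$$\mu(S_\delta)\le C\delta^\tau\int_{-b}^b\frac{t^2+\delta}{t^2+\delta^2}\,dt\le C(2b+\pi)\,\delta^\tau. \tag{3.12}$$

For $0<\delta'<\delta$, the set $E=S\cap\{\delta'<u\le\delta\}$ has finite measure and is disjoint from $S_\delta$. Every point of $S_\delta\cup E$ either belongs to $S_{\delta'}$ or is mapped into $E$. By Lemma 6,

$$\mu(S_\delta)+\mu(E)\le\mu(S_{\delta'})+\mu(E).$$

Letting $\delta'\to0$ and using (3.12), we get $\mu(S_\delta)=0$. Since $U<u$, the sets $S_\delta$ with $\delta$ rational cover $S$. The density of $\mu$ is positive on $A$, so $S$ is Lebesgue null.

An orbit with $\limsup|t_n|<b$ eventually stays in $A$, because $u_n\to0$. Its starting point therefore lies in the null set $\bigcup_nF^{-n}S$. Let $b$ increase to $t_*$ along a sequence. Then $\limsup|t_n|=t_*$ for almost every start. Since $\bar\phi_n=L_n^2(1+t_n^2)$ and $L_n\to1$, the theorem follows. ∎

For $\gamma=2$, for instance, the design efficiency tends to one, while for almost every start $\bar\phi_n$ returns arbitrarily close to $9/8$ infinitely often. Exceptional starts do exist, since $t_0=0$ gives $t_n=0$ for all $n$. If the interval is replaced by any finite grid supporting a nonsingular design, Theorem 1 restores convergence from every nonsingular start.

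On the interval, a rule that stops as soon as $\bar\phi_n-L_n$ is small still terminates, by Lemma 1. Theorem 2 shows that further iterations can destroy the bound so obtained. The case $\gamma=1$ on the interval is not settled here.

## References

[1] Atwood, C. L. (1980). Convergent design sequences, for sufficiently regular optimality criteria, II: singular case. *Ann. Statist.* **8** 894–912.

[2] Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

[3] Fedorov, V. V. (1972). *Theory of Optimal Experiments.* Academic Press, New York.

[4] Halbey, J., Deza, D., Zimmer, M., Roux, C., Stellato, B. and Pokutta, S. (2026). Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378.

[5] Hall, L. A. and Vanderbei, R. J. (1993). Two-thirds is sharp for affine scaling. *Oper. Res. Lett.* **13** 197–201.

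[6] Letac, G. (1977). Which functions preserve Cauchy laws? *Proc. Amer. Math. Soc.* **67** 277–286.

[7] Pokutta, S. (2026). Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590.

[8] Pukelsheim, F. (1980). On linear regression designs which maximize information. *J. Statist. Plann. Inference* **4** 339–364.

[9] Silvey, S. D. (1978). Optimal design measures with singular information matrices. *Biometrika* **65** 553–559.

[10] Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* **112** 189–193.

[11] Tsay, J.-Y. (1977). A convergence theorem in L-optimal design theory. *Ann. Statist.* **5** 790–794.

[12] Tsuchiya, T. and Muramatsu, M. (1995). Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.* **5** 525–551.

[13] Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming* **74** 79–120.
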